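# THE CRITICAL SAMPLE SIZE OF ITERATED CONTROL VARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated control variates method computes p coefficients of an orthonormal expansion from N new random points at each step. We determine how large N must be for the classical bases, by proving that below a critical size the method diverges almost surely for every nonzero square integrable function. For tensor polynomial bases in fixed dimension, with a weight comparable to a Jacobi weight with parameters α ≥ β ≥ −1/2, the critical size has order $p^{2\alpha+2}$. It is therefore quadratic for Legendre polynomials. For real Fourier bases it lies between cp and p, with c independent of the frequencies and of the dimension. It is (1+o(1))p on hyperbolic crosses in any fixed dimension at least two. We also find, up to a logarithmic factor, the root mean square order of the method in the one-dimensional Legendre basis when the coefficients decay polynomially.

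**Keywords:** Monte Carlo integration, Control variates, Lyapunov exponent, Orthogonal polynomials, Stochastic gradient.

## Introduction

Maire [13] proposed to build a control variate from the sampled values of the integrand. One estimates p coefficients by Monte Carlo, subtracts the resulting approximation, and repeats on the residual with N new points. The estimates are unbiased and no linear system is solved. When N is large enough, the error decreases geometrically down to the truncation level. The scheme was later extended to Korobov-like spaces [14] and to functionals of Markov processes [7].

Its cost depends on how large N has to be. A multiple of p is shown in [13] to suffice for the Fourier and Tchebychef bases. For the Legendre basis, neither the right size of N nor an order of convergence was obtained. The experiments, which go up to p = 10, succeed with N equal to a few times p.

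Variance computations give sufficient conditions, but they cannot tell when the method really fails. An exploding variance may come from trajectories that are never observed, and we shall see that this happens on an exponential scale for Hermite polynomials. Failure is governed by the sign of the Lyapunov exponent of a product of random matrices. Our purpose is to find where this sign changes.

The first part treats general bases. We relate the exponent to the output of the algorithm and give a criterion for it to be positive.

The second part treats the classical bases. For real Fourier bases the critical size is proportional to p, whatever the frequencies and the dimension. It is asymptotic to p on hyperbolic crosses in fixed dimension at least two. Our main result, Theorem 2.3, concerns tensor polynomial bases in fixed dimension, with weights comparable to Jacobi weights with parameters at least −1/2. It says that the critical size has the order of the maximum of the reproducing kernel. For Legendre polynomials, N ≥ p² gives a contraction, while N ≤ cp² makes the estimate of the integral diverge exponentially with probability one. Finally, for one-dimensional Legendre coefficients bounded by $k^{-L}$ with L > 1, the best worst-case root mean square error of the method with n values is $n^{-L/2-1/4}$, up to a logarithmic factor.

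## 1. A general study of the stability

### 1.1. The algorithm and earlier work.

1.1.1. *The iteration.* Let μ be a probability measure. Let $e_1,\dots,e_p$ be real orthonormal functions in $L^2(\mu)$, with span V. Put

$$K(x,y)=K_x(y)=\sum_{k=1}^p e_k(x)e_k(y),\qquad \kappa=\operatorname{ess\,sup}K(x,x)\ge p .$$

For $f\in L^2(\mu)$, the algorithm of [13] is

$$f^{(0)}=0,\qquad f^{(M+1)}=f^{(M)}+\frac1N\sum_{i=1}^N (f-f^{(M)})(X_i)\,K_{X_i}.$$

The $X_i$ are independent with law μ and are drawn anew at each step. We denote by $a_k$ and $a_k^{(M)}$ the coefficients of f and $f^{(M)}$. If $e_1=1$, then $a_1^{(M)}$ estimates the integral.

Write $f-f^{(M)}=u_M+r$, with $u_M\in V$ and $r\perp V$. When r = 0 we have $u_M=A_M\cdots A_1f$, where the $A_j$ are independent copies of the symmetric operator

$$Au=u-\frac1N\sum_{i=1}^N u(X_i)K_{X_i}.$$

1.1.2. *Second moments.* Given the past, $u_{M+1}$ is an average of N independent centred vectors. Hence

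$$E\|u_{M+1}\|^2\le\frac{\kappa-1}{N}E\|u_M\|^2+\frac{\kappa}{N}\|r\|^2, \tag{1.1}$$

$$E\langle u_{M+1},g\rangle^2=\frac1N\,E\operatorname{Var}_\mu\big((u_M+r)g\big),\qquad g\in V. \tag{1.2}$$

These relations are standard. Estimates like (1.1), with weighted sampling, underlie the approximation results of Wasilkowski and Woźniakowski [18] and of Krieg [12]. The quantity κ also appears in the sufficient condition of Cohen, Davenport and Leviatan [3] for stable least squares.

The iteration is a minibatch stochastic gradient method with unit step. Mean square stability of such recursions is studied by Défossez and Bach [4]. Nascimento and Sayed [17] stressed that almost sure behaviour can be different. The Lyapunov exponent is used as a stability criterion by Chemnitz and Engel [2], and it is computed for Gaussian data, by rotation invariance, in [8]. We know of no earlier determination of the almost sure critical size for the bases considered here.

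### 1.2. The Lyapunov exponent.

By the Furstenberg–Kesten theorem [5], the limit

$$\lambda=\lim_{M\to\infty}\frac1M E\log\|A_M\cdots A_1\|$$

exists, and it is also the almost sure limit without the expectation. From (1.1),

$$\lambda\le\tfrac12\log\frac{\kappa-1}{N}. \tag{1.3}$$

Thus λ < 0 when N ≥ κ. In the other direction, iteration shows that λ > 0 as soon as some norm ℓ on V satisfies

$$\inf_{u\ne0}E\log\frac{\ell(Au)}{\ell(u)}>0 . \tag{1.4}$$

If λ < 0, the algorithm converges geometrically almost surely for every f in V. The next statement describes the opposite case. It applies to all the bases of Section 2, after the substitution x = cos θ for the polynomial ones.

**Proposition 1.1.** *Assume that p ≥ 3, that the $e_k$ are trigonometric polynomials, and that μ has a bounded density on a box. If λ > 0, then for every nonzero $f\in L^2(\mu)$ and every k ≤ p,*

$$\lim_{M\to\infty}\frac1M\log|a_k^{(M)}-a_k|=\lambda\qquad\text{almost surely.}$$

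*Proof.* See section 3.1. □

*Remark 1.2.* Second moments do not determine the sign of λ. Take the standard Gaussian measure, the polynomials of degree less than p, and $N=8^p$ with p large.

Let $a^2=4.1p$. Cramér's inequality gives $K(x,x)\le 2pe^{a^2/2}$ on [−a, a], so

$$E\|A\|\le\big(2p^2e^{2.05p}/N\big)^{1/2}+2\int_{|x|>a}K(x,x)\,d\mu .$$

The three-term recurrence gives $\|x^je_k\|^2\le(4p+4j)^j$. Taking $j=\lfloor p/100\rfloor$ shows that the integral tends to zero. The first term does too, so λ < 0.

On the other hand, the map $S\mapsto E(ASA)$ is self-adjoint for the Hilbert–Schmidt product. For $f=e_p$ and even M, Jensen's inequality and (1.2) give

$$E\langle u_M,e_p\rangle^2\ge\Big(\frac{\int e_p^4\,d\mu-1}{N}\Big)^M .$$

This tends to infinity, because $\int e_p^4\,d\mu=\sum_j\binom{p-1}{j}^2\binom{2j}{j}=9^{p+o(p)}$.

### 1.3. A criterion for divergence.

We process the points of one step one at a time. The following inequality separates the energy that each point adds from the cancellation that it can cause.

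**Lemma 1.3.** *Let ℓ be a Euclidean norm, $v_0\neq0$, and $v_i=v_{i-1}-c_ik_i$ for 1 ≤ i ≤ n, with $c_i$ real and $k_i\ne0$. Let $\eta_i<1$ be the absolute cosine of the angle between $v_{i-1}$ and $k_i$, and let $z_i=\ell(c_ik_i)$. Then*

$$\log\ell(v_n)\ge\frac12\log\Big(\ell(v_0)^2+\frac12\sum_i z_i^2\Big)-\sum_i\log\frac1{1-\eta_i^2}.$$

*Proof.* With $a=1-\eta^2$ we have $(1-a^2)(1-a^2/2)\ge\eta^2$. Hence

$$s^2-2\eta sz+z^2\ge a^2(s^2+z^2/2)$$

for all real s and z. This gives $\ell(v_i)^2\ge(1-\eta_i^2)^2\big(\ell(v_{i-1})^2+z_i^2/2\big)$, and we conclude by induction. □

We call the first term on the right the *gain* and the last sum the *loss*. Let $\eta_v(x)$ be the absolute cosine of the angle between v and $K_x$. For the $L^2$ norm,

$$\eta_v(x)^2=\frac{v(x)^2}{\|v\|^2K(x,x)}.$$

The next hypothesis says that $K_x$ seldom points almost exactly in a prescribed direction.

**Theorem 1.4.** *Assume that $K(x,x)\ge k_0>0$ almost everywhere, and that for some B ≥ 1,*

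$$\mu\{1-\eta_v^2\le\delta\}\le B\,\delta^{1/4}\int\eta_v^2\,d\mu\qquad(v\in V\setminus\{0\},\ 0<\delta\le\tfrac12). \tag{1.5}$$

*There is c > 0, depending only on B, such that λ > 0 whenever $N\le ck_0$.*

*Proof.* See section 3.2. □

## 2. The classical bases

### 2.1. Application to Fourier bases.

Let μ be uniform on the torus $[0,1)^Q$, and let $\Lambda=-\Lambda\subset\mathbb Z^Q$ have p ≥ 3 elements. Let V consist of the real trigonometric polynomials with frequencies in Λ. Then K(x,x) = p. Put

$$\varepsilon(\Lambda)=\frac1p\sup\Big\{\int u^4d\mu:\ u\in V,\ \|u\|=1\Big\}\in[1/p,1].$$

**Theorem 2.1.** *There are absolute constants c, C > 0 such that, for all Q and Λ as above,*

$$\lambda<0\ \text{ if }N\ge p,\qquad\lambda>0\ \text{ if }N\le\max\big(c,\,1-C\sqrt{\varepsilon(\Lambda)}\big)\,p .$$

*Proof.* See section 3.3. □

For the index sets adapted to Korobov spaces we obtain the exact constant.

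**Corollary 2.2.** *Let Q ≥ 2, m ≥ 2 and $\Lambda=\{k:\prod_j\max(1,|k_j|)\le m\}$. Then λ < 0 for N ≥ p, and λ > 0 for*

$$N\le\big(1-C_Q(\log m)^{-(Q-1)/2}\big)\,p .$$

*Proof.* Apply the embedding $H^{1/4}\subset L^4$ of the circle in each variable, using Minkowski's inequality to exchange the integrals. This gives $\int u^4d\mu\le C_Q\,m\|u\|^4$. Since p has order $m(\log m)^{Q-1}$, we get $\varepsilon(\Lambda)\le C_Q(\log m)^{1-Q}$. □

### 2.2. Application to Legendre, Tchebychef and Jacobi bases.

2.2.1. *The critical size.* Fix Q ≥ 1, α ≥ β ≥ −1/2 and $C_0\ge1$. Let $\mu_1$ be a probability measure on [−1, 1] whose density lies between $C_0^{-1}$ and $C_0$ times $(1-x)^\alpha(1+x)^\beta$. Let $\mu=\mu_1^{\otimes Q}$, and let V consist of the polynomials of degree less than m in each variable. Then $p=m^Q$, and κ has order $p^{2\alpha+2}$.

**Theorem 2.3.** *There is c > 0, depending only on Q, α, β and $C_0$, such that for every m,*

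$$\lambda<0\ \text{ if }N\ge\kappa,\qquad\lambda>0\ \text{ if }1\le N\le c\kappa .$$

*In the second case, for every nonzero $f\in L^2(\mu)$, each estimate $a_k^{(M)}$ diverges exponentially with probability one.*

*Proof.* See sections 3.4 and 3.5. □

For Legendre polynomials κ = p² exactly. The largest Legendre experiment in [13] has p = 10 and N = 50, where a quadratic law is hard to distinguish from a linear one.

2.2.2. *The mechanism.* The minimum of K(x,x) has order p, so Theorem 1.4 covers only N ≤ cp. For larger N, most of the domain is well sampled and contracts the error. The instability is confined to a small zone near a corner, and we must show that the rest of the domain cannot cancel it.

We use the maximum of two norms. The first tests the error against polynomials concentrated in the zone, and it grows by Lemma 1.3. The second is a weighted supremum norm, multiplied by a very small factor. It takes over before the error outside the zone can disturb the first. In that case the slow decay of the Christoffel–Darboux kernel carries the error back into the zone, which gives a larger gain.

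### 2.3. The order of the method in the Legendre basis.

Let Q = 1, let μ be uniform, and let $e_k$ be the normalised Legendre polynomial of degree k − 1. For L > 1 define

$$\mathcal E_n=\inf_{p,N,M:\ NM\le n}\ \ \sup_{f:\ |a_k|\le k^{-L}\ \forall k}\ \big(E(a_1^{(M)}-a_1)^2\big)^{1/2}.$$

As in [13], p and N are the same at every step.

**Theorem 2.4.** *There are c, C > 0, depending only on L, such that for n ≥ 2,*

$$c\,n^{-L/2-1/4}\le\mathcal E_n\le C\,(n/\log n)^{-L/2-1/4}.$$

*Proof.* See section 3.6. □

For the Fourier and Tchebychef bases κ ≤ 2p, and the argument for the upper bound gives $(n/\log n)^{-L}$. The Legendre basis thus loses about half of the order when L is large.

## Conclusion

For the bases of Section 2, the condition N ≥ κ given by the variance is also necessary, up to a constant, for almost sure stability. Below that size no regularity of the integrand prevents divergence. On hyperbolic crosses the constant tends to one. We have not determined it for the polynomial bases or for the usual one-dimensional Fourier basis.

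## 3. Appendix

We use two general facts. First, if $y_1,\dots,y_N$ are independent and nonnegative, then

$$E\min\Big(1,\sum y_i\Big)\ge1-\prod\big(1-E\min(1,y_i)\big)\ge\tfrac12\min\Big(1,\sum E\min(1,y_i)\Big). \tag{3.1}$$

The second is the Remez inequality for analytic functions. Let J be a real box with sides between S and 2S. Let F be holomorphic and bounded by H within complex distance 10S of J, in the supremum norm. For $G\subset J$ of positive Lebesgue measure,

$$\sup_J|F|\le\Big(\frac{C|J|}{|G|}\Big)^{C\log(eH/\sup_J|F|)}\sup_G|F|, \tag{3.2}$$

where C depends only on the dimension. In one variable this is [11, Lemma 1]. In several variables one restricts F to a suitable segment issuing from a maximum point, as in [1] and [11].

### 3.1. Proof of Proposition 1.1.

On $V+\mathbb Rf$ define $\mathcal Av=v-N^{-1}\sum v(X_i)K_{X_i}$. This map acts as A on V and as the identity on the quotient.

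Its determinant is a trigonometric polynomial in the $X_i$. It equals 1 − K(x,x) when all $X_i=x$, so it is not identically zero and its logarithm is integrable. Hence $\log^+\|\mathcal A\|$ and $\log^+\|\mathcal A^{-1}\|$ are integrable.

Under these conditions Furstenberg and Kifer [6] prove two facts. The top exponent of a block triangular product is the largest exponent of its diagonal blocks, which here is λ. Moreover, there is a deterministic proper subspace U, almost surely invariant, such that vectors outside U grow almost surely at the top rate and vectors in U grow strictly more slowly.

Suppose that U contains some v ≠ 0. Then $\sum v(X_i)K_{X_i}\in U$ almost surely. The terms are independent and identically distributed, so each belongs to U. Thus $K_x\in U$ on a set of positive measure. These vectors span V, because no nonzero element of V vanishes on such a set. So V ⊂ U, which is impossible since V has exponent λ. Therefore U = {0}, and $M^{-1}\log\|u_M\|\to\lambda$.

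It remains to treat one coefficient. We have

$$a_k-a_k^{(M+2)}=\langle A_{M+1}u_M,A_{M+2}e_k\rangle+\xi_M,$$

where $\xi_M$ is the contribution of r. The $\xi_M$ are integrable and identically distributed, hence o(M) almost surely.

For a unit vector u, the covariance $\Sigma_u$ of Au has quadratic form $v\mapsto\operatorname{Var}_\mu(uv)/N$. Its kernel has dimension at most one. Since p ≥ 3,

$$E\langle A_1u,A_2e_k\rangle^2=\operatorname{tr}(\Sigma_u\Sigma_{e_k})>0,$$

and this is bounded below on the unit sphere by compactness. By (3.2), $P(|\langle A_1u,A_2e_k\rangle|\le\delta)\le C\delta^c$ uniformly in u. The Borel–Cantelli lemma, with $\delta=e^{-\epsilon M}$, gives the lower limit. The upper limit follows from $|a_k-a_k^{(M)}|\le\|u_M\|$.

### 3.2. Proof of Theorem 1.4.

Integrating (1.5) gives

$$\int\Big(\log\frac1{1-\eta_v^2}\Big)^jd\mu\le CB\int\eta_v^2\,d\mu,\qquad j=1,2. \tag{3.3}$$

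Let ‖u‖ = 1 and $\tau=k_0/N\ge1$. Put

$$Z(x)=\frac{u(x)K_x}{N},\qquad z=\|Z\|,\qquad s=N\int\min(1,z^2)\,d\mu,\qquad b(v)=\int\frac{v(x)^2}{K(x,x)}\,d\mu .$$

Then $z\ge\tau\eta_u$ and $b(v)\le\|v\|^2/k_0$. We apply Lemma 1.3 to $v_j=u-\sum_{i\le j}Z(X_i)$. By (1.5), all the cosines are almost surely less than one.

*The loss.* Distinguishing whether ‖v − u‖ ≤ 1/2 or not, we find

$$\int\eta_v^2\,d\mu=\frac{b(v)}{\|v\|^2}\le8b(u)+\frac8{k_0}\min(1,\|v-u\|^2).$$

Truncation at z = 1 gives

$$E\min(1,\|v_j-u\|^2)\le N\mu\{z>1\}+N\int_{z\le1}z^2d\mu+\Big\|N\int_{z\le1}Z\,d\mu\Big\|^2 .$$

The last vector is the projection of $u1_{z\le1}$ on V. Its squared norm is at most $\int_{z\le1}u^2d\mu\le s/\tau$. The whole expression is therefore at most 2s. By (3.3), the expected loss is at most

$$CB\big(Nb(u)+\tau^{-1}\min(1,s)\big).$$

*The gain.* Let Γ be the expected gain. Concavity gives $\log(1+ay)\ge\min(1,y)\log(1+a)$ for a, y ≥ 0. Apply (3.1) first to the variables $z(X_i)^2$ and then to the variables $\eta_u(X_i)^2$. Since Nb(u) ≤ 1, we obtain

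$$\Gamma\ge c\min(1,s),\qquad\Gamma\ge\tfrac14\log(1+\tau^2/2)\,Nb(u).$$

When τ is large in terms of B, the expected loss is at most Γ/2. Hence $E\log\|Au\|\ge cNb(u)$. As b is positive definite, (1.4) holds.

### 3.3. Proof of Theorem 2.1.

The first assertion follows from (1.3). We now check (1.5).

The angle between the lines $\mathbb RK_x$ and $\mathbb RK_y$ is a translation invariant pseudometric. Its closed balls about 0 satisfy $B_a+B_{a'}\subset B_{a+a'}$. Since $\int\eta_v^2\,d\mu=1/p$ for every v, we have $\mu(B_{\pi/4})\le2/p<1$.

Kneser's inequality [10] states that $\mu(G+G')\ge\min(1,\mu(G)+\mu(G'))$ for nonempty compact subsets of the torus. It follows that $\lfloor\pi/(4a)\rfloor\,\mu(B_a)\le2/p$. The set in (1.5) lies in a ball of radius $2\arcsin\sqrt\delta$. This proves (1.5) for small δ, and Markov's inequality covers the other values. The constant B is absolute, so λ > 0 for N ≤ cp.

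Now let cp ≤ N ≤ p and ‖u‖ = 1. Write $Au=-N^{-1}\sum W_i$, with $W_i=u(X_i)K_{X_i}-u$. These vectors are centred, and

$$\|W_i\|^2=(p-2)u(X_i)^2+1 .$$

Their covariance is dominated by the second moment matrix of $u(X_i)K_{X_i}$. Comparing Hilbert–Schmidt norms gives

$$E\langle W_1,W_2\rangle^2\le\iint u(x)^2u(y)^2K(x,y)^2\,d\mu\,d\mu\le p\int u^4d\mu .$$

Expanding the square, we see that $Y=N\|Au\|^2/(p-1)$ has mean 1 and variance at most Cε(Λ).

By (3.3), each of the N terms of the loss has conditional first and second moments at most C/p. Lemma 1.3 then gives $E(\log^-Y)^2\le C$. Hence

$$E\log Y\ge-2E|Y-1|-C\,P(Y<\tfrac12)^{1/2}\ge-C\sqrt{\varepsilon(\Lambda)} .$$

Therefore $\lambda\ge\frac12\log\frac{p-1}{N}-C\sqrt{\varepsilon(\Lambda)}$. Since ε(Λ) ≥ 1/p, the theorem follows.

### 3.4. Local estimates for polynomials.

We work in the setting of section 2.2, with m large. Fix 0 < ν < 1, to be chosen in terms of α and Q, and put $\psi(s)=s^\nu$. This function is subadditive. Constants may depend on Q, α, β and $C_0$, but never on m or N.

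We use the variables $t\in\Omega=[0,\pi m]^Q$ defined by $x_j=\chi(t_j)=\cos(t_j/m)$. Distances are taken in the supremum norm, and $J(y,S)=\{t\in\Omega:|t-y|\le S\}$. Put γ = 2α + 1, γ′ = 2β + 1 and

$$\sigma(t)=\prod_{j=1}^Q\frac1m\Big(\frac{1+t_j}m\Big)^{\gamma}\Big(\frac{1+\pi m-t_j}m\Big)^{\gamma'} .$$

The form of the density gives

$$d\mu\le C\sigma\,dt,\qquad\sigma(t)\le C(1+|t-y|)^C\sigma(y).$$

It also shows that, for J = J(y,S) with 1 ≤ S ≤ πm, we have $\mu(J)\ge c(S/m)^{Q(\gamma+1)}$, and the density of μ on J is at most Cμ(J)/|J|.

We quote two results of Mastroianni and Totik on doubling weights.

- We have $K(y,y)\asymp1/\sigma(y)$, and the same holds for the kernel of the polynomials of degree less than 2m [15].
- Consider the zeros of the orthogonal polynomial of degree m for $\mu_1$, in the variable t, together with 0 and πm. The gaps between consecutive points lie between c and C [16].

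In particular $\kappa\asymp m^{Q(\gamma+1)}$ and $K(y,y)\ge cm^Q$.

The first part of the next lemma provides fast decreasing polynomials in the sense of Ivanov and Totik [9]. Degrees are counted in each variable separately.

**Lemma 3.1.** *(a) For each y in Ω there is a polynomial $g_y$ of degree at most m/2 with $g_y(y)=1$ and $|g_y(t)|\le Ce^{-5\psi(|t-y|)}$ on Ω.*

*(b) Let h have degree at most 2m, with $|h(t)|\le He^{2\psi(|t-y|)}$ on Ω. Then $|h(\zeta)|\le CHe^{C|\zeta-y|}$ on $\mathbb C^Q$. In particular, the first and second derivatives of h are O(H) at bounded distance from y.*

*Proof.* Choose ν < ν′ < 1. Let $\widehat\Phi$ be a nonnegative even Gevrey function, equal to 1 on [−2, 2] and supported in [−3, 3]. With Gevrey order close enough to 1,

$$|\Phi(a+ib)|\le C\exp(C|b|-|a|^{\nu'}).$$

For (a) in one variable, take the sum of $\Phi((t\pm y+2\pi mk)/12)^2$ over both signs and all integers k. This is an even trigonometric polynomial in t/m of degree at most m/2. Its value at y is at least Φ(0)², and $|t\pm y+2\pi mk|\ge|t-y|$ for every term. Normalise it, and take a product over the coordinates.

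For (b), the assumed bound extends to $\mathbb R^Q$ by evenness and periodicity. The estimate follows from $h=h*\Phi^{\otimes Q}$, and the last assertion from Cauchy's inequalities. □

Let w be either the constant 1 or $e^{-\psi(|t-t_0|)}$ for some $t_0\in\Omega$. In both cases $w(t)/w(y)\le e^{\psi(|t-y|)}$. Define Euclidean norms on V by

$$\|g\|_*^2=\int g^2w^{-4}d\mu,\qquad\ell_0(v)=\max\{\langle v,g\rangle:\ g\in V,\ \|g\|_*\le1\}.$$

If w = 1, then $\ell_0$ is the $L^2$ norm. From now on angles, and $\eta_v$, refer to $\ell_0$. If g attains the maximum for v, then $\eta_v(y)=|g(y)|/\ell_0(K_y)$.

**Lemma 3.2.** *We have $\ell_0(K_y)\asymp w(y)^2\sigma(y)^{-1/2}$. For δ below a positive constant, if the set $\{1-\eta_v^2\le\delta\}$ contains a point y, then its measure is at most $C\delta^{1/4}\sigma(y)$. If w = 1, then (1.5) holds with B independent of m.*

*Proof.* Lemma 3.1(a) gives

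$$\|g_y\|_*\le Cw(y)^{-2}\sigma(y)^{1/2}, \tag{3.4}$$

which proves the lower bound for $\ell_0(K_y)$. For g in V, the kernel estimate applied to $gg_y$ gives

$$g(y)^2\le\frac C{\sigma(y)}\int g^2g_y^2\,d\mu . \tag{3.5}$$

Since $g_y^2\le Cw(y)^4w^{-4}$, this proves the upper bound.

In one variable put $\Delta(y)=m^{-2}(1+\min(y,\pi m-y))$. The formula for a difference of cosines gives

$$c\,\Delta(y)\min(1,|t-y|)^2\le|\chi(t)-\chi(y)|\le C\Delta(y)(1+|t-y|)^2 . \tag{3.6}$$

For y ≠ y′, choose j with $|y_j-y_j'|=|y-y'|$, and test against

$$g(t)=g_y(t)\,\frac{\chi(t_j)-\chi(y'_j)}{\chi(y_j)-\chi(y'_j)} .$$

This element of V equals 1 at y and 0 at y′. By (3.6), it satisfies (3.4) with the extra factor $\min(1,|y-y'|)^{-2}$. So the sine of the angle between $K_y$ and $K_{y'}$ is at least $c\min(1,|y-y'|)^2$.

If y and y′ both belong to $\{1-\eta_v^2\le\delta\}$, this sine is at most $2\sqrt\delta$. The set therefore has diameter at most $C\delta^{1/4}$, which proves the second assertion.

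Finally let w = 1 and ‖v‖ = 1, and let y belong to this set. Then $v(y)^2\ge c/\sigma(y)$. From (3.5) and $g_y^2\le C\sigma/\sigma(y)$ we get

$$\sigma(y)\le C\int v^2\sigma\,d\mu\le C\int\eta_v^2\,d\mu .$$

This proves (1.5) for small δ. Markov's inequality covers the other values. □

The next lemma expresses the slow decay of the kernel. Fix a large constant $S_0$. Fix also a small constant $s_0$ with the following property, which Lemma 3.1(b) allows: if u ∈ V and $|u(t)|\le|u(y)|e^{2\psi(|t-y|)}$ on Ω, then

$$|u|\ge|u(y)|/2\quad\text{on }J(y,s_0). \tag{3.7}$$

**Lemma 3.3.** *Let ξ be a zero of the orthogonal polynomial of degree m, and let $t_0=(\xi,\dots,\xi)$. For every y in Ω, the function $K_{t_0}$ vanishes somewhere in $J(y,S_0)$, and*

$$\sup_{J(y,s_0)}|K_{t_0}|\ge c\,(\sigma(t_0)\sigma(y))^{-1/2}(1+|y-t_0|)^{-C}.$$

*Proof.* The kernel is a product, so we may take Q = 1. Let q(t) be the orthogonal polynomial. The Christoffel–Darboux formula gives

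$$K_\xi(t)=K(\xi,\xi)\,\frac{q(t)\,\chi'(\xi)}{q'(\xi)\,(\chi(t)-\chi(\xi))}.$$

Choose a zero ζ ≠ ξ of q within distance $S_0-1$ of y. Then $K_\xi(\zeta)=0$, and

$$\frac{|K_\xi'(\zeta)K_\zeta'(\xi)|}{K(\xi,\xi)K(\zeta,\zeta)}=\frac{|\chi'(\xi)\chi'(\zeta)|}{(\chi(\zeta)-\chi(\xi))^2}\ge c\,(1+|\xi-\zeta|)^{-4}.$$

Here we used (3.6) and the fact that |χ′| ≍ Δ at the zeros.

Put $H=(\sigma(\xi)\sigma(\zeta))^{-1/2}$ and $\epsilon=(1+|\xi-\zeta|)^{-4}$. By the Cauchy–Schwarz inequality, Lemma 3.1(b) applies with the constant CH to $K_\xi$ about ζ, and to $K_\zeta$ about ξ. Hence $|K_\zeta'(\xi)|\le CH$, and so $|K_\xi'(\zeta)|\ge c\epsilon H$.

Since $|K_\xi''|\le CH$ near ζ, Taylor's formula gives $\sup_{J(y,S_0)}|K_\xi|\ge c\epsilon^2H$. We conclude by (3.2), with $G=J(y,s_0)$. □

The last lemma bounds the cancellation in an empirical sum. Put

$$D=mN^{-1/(Q(\gamma+1))}.$$

This is the size of the region near the corner that the sample typically misses.

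**Lemma 3.4.** *Assume that $D\ge S_0$. Let h satisfy the hypotheses of Lemma 3.1(b), with oscillation at least $He^{-\omega}$ on $J(y,S_0)$, where ω ≥ 0. For every real b, the variable*

$$Y=\log^+\frac H{|b-\sum_{i=1}^N h(X_i)|}$$

*satisfies $(EY^4)^{1/4}\le C(D+\omega)$.*

*Proof.* For s ≥ 1, put S = min(Ds, πm) and J = J(y,S). The probability that no point falls in J is at most $e^{-cs}$.

Otherwise, condition on the indices of the points in J, and on all the points except the first one in J. That point has law μ(· | J). The denominator is the value of |F| at that point, where F = b′ − h and b′ is a constant.

If $|b'|\ge2\sup_J|h|$, then $|F|\ge He^{-\omega}/2$ throughout J. If not, we still have $\sup_J|F|\ge He^{-\omega}/2$, and $|F|\le He^{CS}$ within complex distance 10S of J. By (3.2), the set where $|F|\le He^{-Cs(S+\omega)}$ has relative volume at most $e^{-s}$ in J. Its conditional probability is therefore at most $Ce^{-s}$.

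Thus $P\big(Y>Cs^2(D+\omega)\big)\le Ce^{-cs}$ for all s ≥ 1, and the lemma follows. □

### 3.5. Proof of Theorem 2.3.

By (1.3) and Proposition 1.1, we only need to prove that λ > 0 for N ≤ cκ. Taking c small ensures that m is large.

Theorem 1.4 and Lemma 3.2 settle the range $N\le cm^Q$. This is the whole statement if γ = 0. We may therefore assume that γ > 0 and that

$$T_0\le T:=m^{Q(\gamma+1)}/N\le Cm^{Q\gamma},$$

where $T_0$ is a constant as large as we wish.

3.5.1. *Choice of the norm.* Choose a and ν < 1 such that

$$\frac1{Q(\gamma+1)}<\nu a<a<\frac1{Q\gamma}.$$

Put $R=T^a$ and Θ = ψ(R). Since $D=T^{1/(Q(\gamma+1))}$, we have D = o(Θ) and R = o(m) as T → ∞.

Let ξ be a zero nearest to 4R. Put $t_0=(\xi,\dots,\xi)$ and $w(t)=e^{-\psi(|t-t_0|)}$, and define the zone $\mathcal Z=J(t_0,2R)$. On this zone, both σ and the density of μ are comparable to $\sigma(t_0)$. The expected number of points in one of its unit boxes is comparable to

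$$\rho:=N\sigma(t_0)\asymp R^{Q\gamma}/T,$$

which is a negative power of T. We shall verify (1.4) for the norm

$$\ell=\max\big(\ell_0,\ e^{-\Theta/2}\ell_1\big),\qquad\ell_1(u)=\sigma(t_0)^{1/2}\max_\Omega|u|w .$$

By the Cauchy–Schwarz inequality,

$$\ell_0(u)^2\le\int u^2w^4d\mu\le C\ell_1(u)^2. \tag{3.8}$$

3.5.2. *Return of the error to the zone.* We claim that for every u ≠ 0 there is a random variable Y′ ≥ 0 such that

$$\log\ell(Au)\ge\log\ell_1(u)-0.45\,\Theta-Y',\qquad(EY'^2)^{1/2}\le0.01\,\Theta . \tag{3.9}$$

Let y maximise |u|w, and put $d=|y-t_0|$. Then

$$|u(t)|\le|u(y)|e^{\psi(|t-y|)},\qquad\sigma(t_0)^{1/2}|u(y)|=e^{\psi(d)}\ell_1(u).$$

*Suppose first that ψ(d) < Θ/10.* Then y lies in $\mathcal Z$. The function $h=ug_y/N$ satisfies $|h(t)|\le C|h(y)|e^{-4\psi(|t-y|)}$, so its oscillation on $J(y,S_0)$ is at least |h(y)|/2. Apply Lemma 3.4, with H = C|u(y)|/N and ω = C, to

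$$\langle Au,g_y\rangle=\langle u,g_y\rangle-\sum h(X_i).$$

With (3.4) this gives

$$\ell_0(Au)\ge ce^{-Y}\frac{|u(y)|\,w(y)^2}{N\sigma(y)^{1/2}}\ge ce^{-Y-\Theta/10}\,\frac{\ell_1(u)}{\rho}.$$

Since D = o(Θ), (3.9) follows.

*Suppose now that ψ(d) ≥ Θ/10.* Take

$$h=\frac{uK_{t_0}}N,\qquad H=\frac{C|u(y)|}{N(\sigma(t_0)\sigma(y))^{1/2}}\ge c\,|u(y)|(1+d)^{-C}.$$

The Cauchy–Schwarz inequality for the kernel gives $|h(t)|\le He^{2\psi(|t-y|)}$. By (3.7) and Lemma 3.3, we may apply Lemma 3.4 with ω = C log(2 + d). Since

$$(Au)(t_0)=u(t_0)-\sum h(X_i),\qquad\ell(Au)\ge e^{-\Theta/2}\sigma(t_0)^{1/2}|(Au)(t_0)|,$$

we obtain

$$\log\ell(Au)\ge\log\ell_1(u)-\Theta/2+\psi(d)-Y_1,$$

where $Y_1\ge0$ and $(EY_1^4)^{1/4}\le C(D+\log(2+d))$.

Take $Y'=(Y_1-\psi(d)/2)^+$, which is at most $Y_1^2/\psi(d)$. Then $(EY'^2)^{1/2}\le C(1+D^2/\Theta)=o(\Theta)$. As ψ(d)/2 ≥ Θ/20, this proves (3.9).

In particular, if $\ell(u)=e^{-\Theta/2}\ell_1(u)$, then

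$$E\log\frac{\ell(Au)}{\ell(u)}\ge0.04\,\Theta .$$

3.5.3. *Growth in the zone.* It remains to consider the case $\ell(u)=\ell_0(u)=1$. Then $c\le\ell_1(u)\le e^{\Theta/2}$, by (3.8). So (3.9) gives

$$E(\log^-\ell(Au))^2\le\Theta^2. \tag{3.10}$$

Put $z(t)=|u(t)|\,\ell_0(K_t)/N$. By Lemma 3.2, $z\asymp|u|w^2/(N\sqrt\sigma)$. Using $\sigma(t_0)^{1/2}|u|w\le e^{\Theta/2}$ and the polynomial variation of σ, we find for large T that

$$N\int_{|t-t_0|>R}z\,d\mu\le e^{-\Theta/3},\qquad\int_{|t-t_0|>R}u^2w^4d\mu\le\frac12,\qquad\sup_{|t-t_0|>R}\sigma(t_0)u^2w^4<1. \tag{3.11}$$

*Points outside the zone.* We process these first, and put

$$v_0=u-\frac1N\sum_{X_i\notin\mathcal Z}u(X_i)K_{X_i}.$$

Let $\mathcal G$ be the event that $\sum_{X_i\notin\mathcal Z}z(X_i)\le e^{-\Theta/6}$. By (3.11), its complement has probability at most $e^{-\Theta/6}$. On $\mathcal G$ we have $\ell_0(v_0)\ge1-e^{-\Theta/6}$.

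Condition on the indices and positions of the points outside $\mathcal Z$. The other points are then independent with law $\mu(\cdot\mid\mathcal Z)$. On $\mathcal G$ we apply Lemma 1.3 to them, with the norm $\ell_0$.

*The loss.* For v ≠ 0, let g attain the maximum defining $\ell_0(v)$. Lemma 3.2 gives

$$\int_{\mathcal Z}\eta_v^2\,d\mu\le C\int_{\mathcal Z}g^2w^{-4}\sigma\,d\mu\le C\sigma(t_0).$$

Together with the second assertion of that lemma, this yields

$$\int_{\mathcal Z}\log\frac1{1-\eta_v^2}\,d\mu\le C\sigma(t_0).$$

Each point of the zone thus has conditional expected loss at most $C\sigma(t_0)/\mu(\mathcal Z)$. The expected number of these points is $N\mu(\mathcal Z)$. The expected loss on $\mathcal G$ is therefore at most Cρ.

*The gain.* We first show that

$$\int_{\mathcal Z}\min\big(1,\sigma(t_0)u^2w^4\big)\,d\mu\ge c\,\sigma(t_0). \tag{3.12}$$

If $\sigma(t_0)u^2w^4\le1$ everywhere, this follows from (3.8) and (3.11). Otherwise, by (3.11), the function |u|w² attains its maximum at a point y within distance R of $t_0$. Then (3.7) applies at y, and the box $J(y,s_0)$ gives (3.12).

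On $\mathcal Z$ we have $\rho^2z^2\asymp\sigma(t_0)u^2w^4$. By (3.1) and (3.12), the variable

$$U=\min\Big(1,\ \rho^2\sum_{X_i\in\mathcal Z}z(X_i)^2\Big)$$

satisfies EU ≥ cρ. By concavity, the gain on $\mathcal G$ is at least

$$\frac U2\log\Big(1+\frac1{2\rho^2}\Big)-2e^{-\Theta/6}.$$

*The balance.* On the complement of $\mathcal G$ we use (3.10) and the Cauchy–Schwarz inequality. Altogether,

$$E\log\ell(Au)\ge\frac{c\rho-e^{-\Theta/6}}2\log\Big(1+\frac1{2\rho^2}\Big)-C\rho-2e^{-\Theta/6}-\Theta e^{-\Theta/12}.$$

Now ρ is comparable to a negative power of T, and Θ is a positive power of T. For $T\ge T_0$, the right side is therefore at least ρ. Together with section 3.5.2 this proves (1.4), and the theorem follows.

### 3.6. Proof of Theorem 2.4.

Here $e_k(1)=\sqrt{2k-1}$ and κ = K(1,1) = p². By (1.2), the mean square error is

$$\frac1N\,E\operatorname{Var}_\mu(u_{M-1}+r). \tag{3.13}$$

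*Upper bound.* Take N = 2p² and $M=1+\lceil2L\log_2p\rceil$. We have $\|r\|^2\le Cp^{1-2L}$, and (1.1) gives

$$E\|u_{M-1}\|^2\le2^{1-M}\|f\|^2+\|r\|^2 .$$

So (3.13) is at most $Cp^{-1-2L}$. It remains to choose p of order $(n/\log n)^{1/2}$.

*Lower bound.* Since N ≤ n, it is enough to make (3.13) at least $cN^{-L-1/2}$ for each choice of p, N and M.

If M = 1, take $f=2^{-L}e_2$. If p² ≤ 16N, take $f=\sum_{k>p}k^{-L}e_k$. Then (3.13) is at least $\|r\|^2/N\ge cp^{1-2L}/N$, which suffices.

Suppose finally that M ≥ 2 and p² > 16N. Take $f=\sum_{k\le p}k^{-L}e_k$, so that r = 0 and

$$f(1)^2\ge c\max(1,p^{3-2L})\ge cN^{3/2-L}.$$

Let h have degree at most 2p − 2 and a zero in [−1, 1]. The kernel bound for this degree gives

$$\operatorname{Var}_\mu h\ge\frac{\sup|h-\int h\,d\mu|^2}{(2p-1)^2}\ge\frac{h(1)^2}{16p^2}.$$

Both $K_1$ and $K_1-1$ have a zero in [−1, 1]. Apply (1.2) with $g=K_1$. This gives $Eu_{j+1}(1)^2\ge Eu_j(1)^2$ for all j, hence $Eu_{M-2}(1)^2\ge f(1)^2$.

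Apply it once more with $g=K_1-1$, which has mean zero and squared norm p² − 1. We get

$$E\operatorname{Var}_\mu u_{M-1}\ge\frac{E\langle u_{M-1},K_1-1\rangle^2}{p^2-1}\ge\frac{p^2-1}{16p^2N}\,Eu_{M-2}(1)^2\ge\frac{f(1)^2}{32N}.$$

Thus (3.13) is at least $cN^{-L-1/2}$.
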